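# Blind Equalization of Sparse Channels in Logarithmically Many Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the order of the acquisition time of the sparse constant modulus algorithm (CMA) with a clipped gain. The recursion is analyzed on a full tapped delay line of length $N$, with real PAM symbols and a small bounded disturbance, and with no independence assumption on the regressors. The channel has a fixed number of paths, amplitudes drawn from any density, arbitrary delays, and a frequency response bounded away from zero. The equalizer spans a large enough constant multiple of the delay spread. From a randomized center spike, the algorithm then reaches any prescribed error with high probability in $O(\log N)$ updates. Neither an open eye nor a dominant path is needed. If the initial cost is below the lowest saddle by a fixed margin, the start need not be randomized, and the constant is polynomial in the $\ell^1$ norms of the channel and its inverse. Two lower bounds are proved for noiseless multipath channels. Every algorithm that treats its off-center taps alike needs $\Omega(\log N)$ updates, and ordinary CMA needs $\Omega(N)$ for every step size rule.**

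***Index Terms*—Bayesian priors, blind equalization, constant modulus algorithm, natural gradient, sparse channels.**

## I. INTRODUCTION

A few widely spaced echoes can force a receiver to use a very long equalizer, even though few of its taps matter. Martin, Sethares, Williamson, and Johnson [1] proposed to exploit this by deriving the step size of each tap from a prior on its value. Applied to the constant modulus algorithm (CMA) [2], their method gives a sparse blind equalizer. Their analysis and simulations concern trained adaptation. They leave open whether the blind algorithm finds the echoes, and whether its acquisition time is freed from the filter length.

For trained filters, the exponentiated gradient bounds of Kivinen and Warmuth [3] depend only logarithmically on the dimension, but they rest on convexity. The constant modulus cost is not convex. Foschini [4] classified its stationary points for a doubly infinite equalizer, and Ding et al. [5] showed that finite equalizers can converge to bad local minima. Li and Ding [6] obtained convergence when the normalized output kurtosis starts above one half. Later sparse variants of CMA add a penalty to the cost [7]. Guarantees for sparse blind deconvolution, such as [8], use sparsity of the source rather than of the channel. None of these results gives a blind acquisition time that is logarithmic in the filter length.

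This paper proves such a bound for the sparse CMA of [1], with its gain clipped as suggested in [1, Sec. III-B]. There are three conclusions, all for real PAM signals.

1. Fix the number of paths and a lower bound on the frequency response. Outside a set of amplitudes of arbitrarily small probability, one tuning acquires the channel in $O(\log N)$ updates, uniformly in the delays. This needs a randomized start, a small bounded disturbance, and a sufficiently long equalizer (Theorem IV.1).
2. Suppose a center spike has cost below the lowest saddle, and the equalizer covers all but a small tail of the inverse channel. Then the same order holds with polynomial constants and no exceptional set (Theorem IV.2).
3. No prior shared by the off-center taps improves the order $\log N$, while the uniform prior needs order $N$ updates (Theorems V.1 and V.2).

Several tools are borrowed. The change of variables is the usual link between natural gradient and mirror descent [9]. Waiting times of logarithmic length are familiar from diagonal linear networks [10]. The limiting system is the linearized Bregman flow [11], here with a nonconvex cost. Saddle avoidance by a random start follows the idea of [12], although the system here is neither smooth nor finite dimensional. Passing from widely spaced delays to a torus is a device from the study of Mahler measure [13]. The linear lower bound adapts the span argument of [14] to a delay line.

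Section II describes the algorithm and reduces it to a differential equation, which Section III analyzes. Section IV proves the acquisition theorems, Section V proves the lower bounds, and Section VI concludes.

## II. PROBLEM SETUP AND MOTIVATION

The symbols $s_k$ are independent and uniform on a $Q$-level PAM constellation with mean zero and variance one. Put $\kappa=\mathbb Es_k^4<3$ and $b=3-\kappa$. The constellation is fixed, and all constants may depend on it. The received signal and the equalizer output are

$$x_k=\sum_j h_js_{k-j}+n_k,\qquad y_k=\sum_{i=-L}^{L}w_k^ix_{k-i}.$$

There are $N=2L+1\ge3$ taps, and the delay line is full when adaptation begins at $k=0$. The channel $h$ has finite support and a frequency response $\hat h$ without zeros, so it has a convolution inverse $g\in\ell^1$. Unmarked norms are $\ell^2$ norms. With $e_m$ the unit spike at $m$, performance is measured by

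$$\mathcal E(w)=\min_{m,\pm}\|h*w\pm e_m\|.$$

This is the noise-free root mean square error of the filter $w$, up to delay and sign.

The algorithm is

$$w_{k+1}^i=w_k^i+\mu D(w_k^i)\,x_{k-i}\,y_k(\kappa-y_k^2),\qquad D(w)=\min\{|w|+\varepsilon,\ \nu\}.\tag{1}$$

In the language of [1], its prior $D^{-1/2}$ is the sparse prior near zero and is flat elsewhere. The clipping level and the floor are

$$\nu=\frac{\mu}{\log N},\qquad \varepsilon=\nu e^{-\lambda/\nu},\tag{2}$$

where $\mu\le1$ and $\lambda\ge8$ will not depend on $N$. The disturbance satisfies $|n_k|\le\mu$ and is otherwise arbitrary. It may depend on the symbols, so it can include weak diffuse multipath.

### A. The Cost Function

Let $H$ denote convolution with $h$, and write $c=Hw$ and $P=\|c\|^2$. Up to an additive constant, the noise-free cost $\frac14\mathbb E(y_k^2-\kappa)^2$ is $J(w)=F(c)$, where

$$4F(c)=\kappa(P-1)^2+b\Big(P^2-\sum_mc_m^4\Big).\tag{3}$$

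Both terms are nonnegative, and $P(P-\max_m c_m^2)\le P^2-\sum_m c_m^4$. Hence

$$\mathcal E(w)^2\le CJ(w)\quad\text{whenever $J(w)$ is small enough.}\tag{4}$$

The gradient is $\nabla J=H^Tq$, where

$$q_m=c_m(\ell-bc_m^2),\qquad \ell=3P-\kappa.\tag{5}$$

Let $\rho(c)=\sum_m c_m^4/P^2$ be the normalized kurtosis. Minimizing (3) along a ray gives

$$F(c)\ge f(\rho(c)),\qquad f(\rho)=\frac14\Big(\kappa-\frac{\kappa^2}{3-b\rho}\Big).\tag{6}$$

The function $f$ is strictly decreasing, and $f(0)<F(0)$.

By (5), each nonzero stationary point of $F$ has some number $M$ of nonzero entries, all with square $\kappa/(3M-b)$. Call it an *$M$-spike*. Its cost is $f(1/M)$. The case $M=1$ is perfect equalization, and the other cases are saddles.

### B. A Change of Variables

Put $z=\nu\int_0^w dt/D(t)$ for each tap, and let $w=\gamma(z)$ be the inverse map. It is odd, and

$$\gamma(z)=\begin{cases}\varepsilon(e^{z/\nu}-1),&0\le z\le\lambda,\\ z-\lambda+\nu-\varepsilon,&z\ge\lambda.\end{cases}$$

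Thus $\gamma$ is within $\nu$ of the dead-zone function

$$\gamma_\infty(z)=\operatorname{sgn}(z)\max\{|z|-\lambda,0\}.$$

Write $p_i=\gamma'(z^i)=D(w^i)/\nu\le1$. Call a tap *quiet* if $|z^i|\le4$. By (2), a quiet tap satisfies

$$|w^i|\le\nu/N,\qquad p_i\le1/N.\tag{7}$$

This is the source of the speedup. Each tap accumulates its gradient in $z^i$, but it has almost no effect on the output until it has crossed the dead zone. A crossing takes order $\log N$ updates, which is long enough to average the gradient noise of all $N$ taps at once. The following lemma, proved in the Appendix, makes this precise.

*Lemma II.1:* There is a constant $C_0$ with the following property. Let $A,\tau\ge1$ and $0<\delta\le1$. Suppose that

$$\|h\|_1\le A,\qquad |\hat h|\ge1/A,\qquad |w_0^0|\le A,\qquad |z_0^i|\le1\ \ (i\ne0),$$

and that $\mu\le(\delta/(2A\tau))^{C_0}$. Then, with probability at least $1-1/N$, there is a piecewise linear path $z(t)$ on $[0,\tau]$, starting at $z_0$, such that $w(t)=\gamma(z(t))$ satisfies

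$$|\dot z^i+\partial_iJ(w)|\le\delta\qquad(|i|\le L),\tag{8}$$

$$\frac{d}{dt}J(w)\le-\frac12\sum_{|i|\le L}p_i(\partial_iJ)^2+\delta,\qquad \nu\|w\|_1\le1,\tag{9}$$

$$\|w_k-w(\mu\nu k)\|_1\le\delta\qquad(\mu\nu k\le\tau).\tag{10}$$

One unit of $t$ corresponds to $\mu^{-2}\log N$ updates. It remains to bound the convergence time in $t$ independently of $N$ and of the delays.

## III. ANALYSIS

This section considers channels with $K\ge2$ paths,

$$h=\sum_{j=1}^Ka_je_{d_j},\qquad|\hat h|\ge\beta>0,\tag{11}$$

with distinct delays $d_j$. To handle delays that grow without bound, the delays and tap indices are allowed to lie in $\mathbb Z^r$ for any $r\ge1$. Then $\hat h$ is a function on the $r$-torus, and again $g\in\ell^1$. The amplitude vector $a$ lies in a fixed compact set $\mathcal K$ of vectors with no zero entry. Let $E=\{d_j-d_l\}$ be the set of delay differences.

The limiting system is

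$$\dot\theta=-\nabla J(w),\qquad w=\gamma_\infty(\theta),\qquad\theta(0)=(\lambda+1)e_0+\xi,\tag{12}$$

where the $\xi^i$ are independent and uniform on $[0,1]$.

### A. Bounds on the Trajectory

*Proposition III.1:* System (12) has a unique solution for all $t\ge0$, and $\frac d{dt}J=-\|\dot w\|^2$ almost everywhere. There is $B=B(\mathcal K)$ such that the following hold for every $\xi$.

1. $\|c\|\le B$ and $\|\dot\theta\|\le B$.
2. Let $S(\tau)$ be the set of sums of at most $(B\tau)^2+1$ elements of $E$. On $[0,\tau]$, the vector $w$ is supported in $S(\tau)$, and $\theta^i=\xi^i$ outside $S(\tau)$.
3. If $\lambda$ is large enough, depending only on $\mathcal K$, then $J<f(0)$ at some time.

*Proof:* The vector field is locally Lipschitz in $\theta-\theta(0)\in\ell^2$. Almost everywhere, each $\dot w^i$ equals either $0$ or $\dot\theta^i$. Hence $\frac d{dt}J=-\dot\theta\cdot\dot w=-\|\dot w\|^2$. Since $c(0)=(1+\xi^0)h$, equations (3) and (5) give 1) and global existence.

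Say that tap $i$ activates at time $\inf\{t:w^i(t)\ne0\}$. If $i\ne0$ activates by time $\tau$, then $\int_0^\tau|\dot\theta^i|\,dt\ge1$. By Minkowski's inequality, at most $(B\tau)^2$ taps do so. By (5), $\dot\theta$ is supported in $\operatorname{supp}w+E$. Each newly activated tap therefore differs by an element of $E$ from one activated strictly earlier. This proves 2).

Until time $(\lambda-1)/B$, only the center tap is nonzero, and

$$\dot w^0=\|a\|^2w^0\big[\kappa-(3-b\rho(h))\|a\|^2(w^0)^2\big].$$

Along this scalar equation the cost tends to $f(\rho(h))<f(0)$, uniformly for $a\in\mathcal K$ and $w^0(0)\in[1,2]$. This proves 3). ∎

Fix such a $\lambda\ge8$ for the rest of the section.

### B. Convergence

A tap in the dead zone does not move even when its gradient is nonzero. The response could also spread over more and more taps. The next proposition shows that neither effect prevents convergence.

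*Proposition III.2:* For every $\xi$, the response $c(t)$ converges in $\ell^2$ to an $M$-spike.

*Proof:* By Proposition III.1 and (6), $P$ and $\rho(c)$ are eventually bounded away from zero. Since $\int_0^\infty\|\dot w\|^2dt<\infty$, the variation of $w$ over $[t,t+s]$ tends to zero for each fixed $s$. Therefore

$$s\dot\theta(t)=\theta(t+s)-\theta(t)+o(1).$$

Now $\|\theta\|_\infty\le\lambda+B/\beta$ and $s$ is arbitrary, so $\|\dot\theta\|_\infty\to0$. It follows that $\|q\|_\infty\le\|g\|_1\|\dot\theta\|_\infty\to0$.

Next, $\frac12\frac d{dt}\|w\|^2=w\cdot\dot\theta=-c\cdot q$. Integration over $[t,t+1]$ shows that $c\cdot q\to0$. By (5), $\ell=b\rho(c)P+o(1)$, which is positive and bounded away from zero.

Call $m$ large if $bc_m^2\ge\ell/2$. The number $M$ of large indices is bounded, and each satisfies $bc_m^2=\ell+o(1)$. For the other indices,

$$\frac\ell2\sum_{m\text{ not large}}c_m^2\le c\cdot q-\sum_{m\text{ large}}c_mq_m=o(1).$$

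Thus $P=M\ell/b+o(1)$ with $M\ge1$, and so $\ell/b=\kappa/(3M-b)+o(1)$. The distance from $c(t)$ to the set of $M$-spikes with bounded $M$ therefore tends to zero. These points are uniformly separated and $c(t)$ is continuous, so it converges to one of them. ∎

### C. Avoidance of Saddles

A saddle might trap (12) if its unstable directions needed taps that remain in the dead zone. This would require an exact cancellation among taps of the inverse channel.

Call $a$ *generic* if the following holds for every $r$ and every choice of distinct delays in $\mathbb Z^r$ for which $\hat h$ has no zeros: a finite sum $\sum\pm g_i$ over distinct indices vanishes only when all its terms vanish.

*Lemma III.3:* Lebesgue-almost every $a\in\mathbb R^K$ is generic.

*Proof:* Fix the delays, a signed sum, and a connected component of the open set of amplitudes for which $\hat h$ has no zeros. There are countably many such choices. On the component, each $g_i$ is a real analytic function of $a$. The sum therefore vanishes either on a null set or identically.

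Suppose it vanishes identically. The Laurent series of $1/\hat h$ converges near the torus. So, for small $s\in\mathbb R^r$, replacing each $a_j$ by $e^{s\cdot d_j}a_j$ replaces each $g_i$ by $e^{s\cdot i}g_i$. The functions $e^{s\cdot i}$ are linearly independent. Hence every term of the sum vanishes. ∎

*Proposition III.4:* If $a$ is generic, then $J(w(t))\to0$ with probability one.

*Proof:* There are countably many $M$-spikes. It suffices to show that a given one, $\bar c=H\bar w$ with $M\ge2$, is the limit with probability zero.

Let $\Pi$ be the projection onto the support of $\bar c$. The Hessian of $F$ at $\bar c$ is

$$\Gamma=\ell(I-3\Pi)+6\bar c\bar c^T.$$

Its eigenvalues are $\ell>0$ off the support, $2\kappa$ along $\bar c$, and $-2\ell$ in the remaining $M-1$ dimensions. Hence $G=H^T\Gamma H$ has a bounded inverse. Define

$$V(v)=v^TG^{-1}v=\tilde v^T\Gamma^{-1}\tilde v,\qquad \tilde v_m=(H^{-T}v)_m=\sum_ig_{i-m}v^i.$$

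The form $V$ is continuous and takes negative values, so $V(v_*)<0$ for some finitely supported $v_*$.

Since $\Gamma^{-1}\succeq\ell^{-1}(I-\frac32\Pi)$, the inequality $V(v)<0$ implies $\|\Pi\tilde v\|\ge\|v\|/(2\|h\|_1)$. Now $\bar w^i=\sum_m\bar c_mg_{i-m}$. By genericity, $\bar w^i=0$ forces $g_{i-m}=0$ for all $m\in\operatorname{supp}\bar c$. Thus $\Pi\tilde v$ depends only on the entries of $v$ in $\operatorname{supp}\bar w$. Discarding small $\ell^2$ tails of the $M$ shifts of $g$ gives a finite set $\Omega\subset\operatorname{supp}\bar w$ and a number $\chi>0$ such that

$$V(v)<0\quad\Longrightarrow\quad\|v_\Omega\|\ge\chi\|v\|.\tag{13}$$

Choose a closed ball $\mathcal B$ about $\bar w$ in which the taps in $\Omega$ keep their signs and $\|G^{-1}(\nabla^2J-G)\|\le\chi^2/2$. Consider two solutions of (12) whose initial values differ in finitely many entries and whose weights stay in $\mathcal B$ for $t\ge n$. Let $v$ be the difference of their states $\theta$, and let $u$ be the difference of their weights. Then

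$$u^iv^i\ge0,\qquad|u^i|\le|v^i|,\qquad u_\Omega=v_\Omega.$$

Also $\dot v=-\bar Gu$, where $\bar G$ is an average of Hessians over a segment in $\mathcal B$. While $V(v)<0$, (13) gives

$$\frac d{dt}V(v)\le-2v\cdot u+\chi^2\|v\|^2\le-\chi^2\|v\|^2.$$

If $V(v(n))<0$, it follows that $V(v)\to-\infty$. This is impossible, because $\chi\|v\|\le\|u_\Omega\|$ is bounded. Hence

$$V(v(n))\ge0.\tag{14}$$

Let $S=S(n)\cup\operatorname{supp}v_*$, and fix $\xi$ outside $S$. Then $\theta(n)$ is also fixed outside $S$. By Gronwall's inequality in both time directions, the map $\xi_S\mapsto\theta_S(n)$ is Lipschitz with a Lipschitz inverse.

Consider the compact set of $\xi_S$ for which $w(t)\in\mathcal B$ for all $t\ge n$. By (14), its image meets each line parallel to $v_*$ at most once. The image has Lebesgue measure zero, and hence so does the set. Integration over the remaining entries of $\xi$ and a union over integers $n$ finish the proof. ∎

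Some way of breaking ties is necessary in (12). Take $(h_{-1},h_0,h_1)=(-1,\alpha,1)$ with small $\alpha>0$, and take $\xi=0$. The symmetry $c_j=(-1)^jc_{-j}$ is then preserved. A response with this symmetry and with $c_0^2=P/3$ has $\rho\le1/3$. For large $\lambda$, the cost falls below $f(1/3)$ before any other tap activates. Hence $c_0^2<P/3$ at all times, and no single spike is approached.

### D. Uniformity in the Delays

*Proposition III.5:* Let $a\in\mathcal K$ be generic, and let $\beta,\delta>0$. As $\tau\to\infty$,

$$\sup\ \Pr\{J(w(\tau))>\delta\}\to0,\tag{15}$$

where the supremum is over all distinct integer delays satisfying (11), and is zero if there are none.

*Proof:* The supremum is nonincreasing in $\tau$. If (15) fails, there are $p>0$ and delay vectors $d^{(n)}\in\mathbb Z^K$ with $\Pr\{J(w(n))>\delta\}\ge p$.

Let $R_n=\{m\in\mathbb Z^K:m\cdot d^{(n)}=0\}$. Pass to a subsequence along which the membership of each $m$ in $R_n$ is eventually constant. The limit $R$ is a subgroup, and $\mathbb Z^K/R$ is torsion free, so it can be identified with some $\mathbb Z^r$. Let $d_j\in\mathbb Z^r$ be the image of the $j$th basis vector.

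Since $R$ is finitely generated, $R\subset R_n$ for large $n$. There are therefore homomorphisms $\pi_n(i)=i\cdot u_n$ from $\mathbb Z^r$ to $\mathbb Z$ with $\pi_n(d_j)=d_j^{(n)}$. In particular, the $d_j$ are distinct. By the choice of subsequence, $\pi_n$ is eventually injective on every finite set.

For $i\ne0$, the integer $i\cdot u_n$ is eventually nonzero. By Weyl's criterion, the curves $\omega\mapsto\omega u_n$ become equidistributed in the $r$-torus. The channel with delays $d_j$ has $|\hat h|\ge\beta$ on these curves, and hence everywhere. Proposition III.4 gives a time $\tau$ at which $\Pr\{J(w(\tau))>\delta\}<p$ for this channel.

Up to time $\tau$, its vectors $w$, $c$, $q$, and $\dot\theta$ are supported in one finite set that does not depend on $\xi$. Once $\pi_n$ is injective on that set, it carries the solution to the solution for $d^{(n)}$ and preserves $J$. The law of $J(w(\tau))$ is then the same for both channels. Since $J$ is nonincreasing, this is a contradiction for large $n$. ∎

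## IV. ACQUISITION TIME

### A. Sparse Channels With Arbitrary Delays

Let $\Delta=\max_{j,l}|d_j-d_l|$ be the delay spread. The *randomized center spike* is

$$w_0^0=1+\xi^0,\qquad w_0^i=\varepsilon(e^{\xi^i/\nu}-1)\quad(i\ne0),\tag{16}$$

with $\xi$ as in (12) and independent of the symbols. By (7), each off-center tap is at most $\nu/N$.

*Theorem IV.1:* Fix $K\ge2$, a probability density for $a\in\mathbb R^K$, and $\beta,\eta\in(0,1)$. There are a set $\mathcal A$ of amplitudes of probability at least $1-\eta$ and positive constants $\lambda,\tau,C_1,\mu_0$ with the following property.

Let $a\in\mathcal A$, let the distinct integer delays be arbitrary subject to $|\hat h|\ge\beta$, and let $L\ge C_1\Delta$ and $\mu\le\mu_0$. Run (1) and (2) from (16), with $|n_k|\le\mu$. Then, with probability at least $1-\eta$,

$$\mathcal E(w_k)\le\eta\quad\text{for all }T\le k\le2T,\qquad T=\frac{\tau}{\mu^2}\log N.\tag{17}$$

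*Proof:* Choose $\mathcal K$ of probability at least $1-\eta/2$, and choose $\lambda$ by Proposition III.1. By (4), there is $\delta_0>0$ such that $J\le\delta_0$ implies $\mathcal E\le\eta/2$.

Take $\delta=\delta_0$ in (15). The supremum is countable, so it is measurable in $a$, and it tends to zero for almost every $a\in\mathcal K$. For some $\tau\ge1$ it is therefore at most $\eta/2$ on a set $\mathcal A\subset\mathcal K$ of probability at least $1-\eta$. For $a\in\mathcal A$, with probability at least $1-\eta/2$, the solution of (12) has error at most $\eta/2$ at all times $t\ge\tau$.

Let $S=S(2\tau)$, whose size is bounded independently of the delays. Choose $C_1$ so that $S\subset[-L,L]$ and $1/N\le\eta/2$. Apply Lemma II.1 on $[0,2\tau]$, with a tolerance $\delta$ to be chosen, and put

$$d(t)=\max_{|i|\le L}|z^i(t)-\theta^i(t)|.$$

Then $d(0)\le\nu$. While $d\le1$, all taps outside $S$ are quiet, so

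$$\|\gamma(z)-\gamma_\infty(\theta)\|\le|S|(d+\nu)+\nu.\tag{18}$$

The gradient of $J$ is Lipschitz on bounded subsets of $\ell^2$, uniformly in the delays. By (8), (18), and Gronwall's inequality, $d\le C(\delta+\nu)$ throughout $[0,2\tau]$ once this bound is below one. The constant depends only on $\mathcal K$, $\beta$, and $\tau$.

Since $\nu\le\mu$, choosing first $\delta$ and then $\mu_0$ small enough in (10) and (18) gives

$$\big\|H\big(w_k-\gamma_\infty(\theta(\mu\nu k))\big)\big\|\le\eta/2\qquad(k\le2T).$$

This proves (17). ∎

The tuning depends on the distribution of the amplitudes, but not on their realized values or on the delays. The delay spread may be proportional to $N$.

### B. Polynomial Constants Below the Lowest Saddle

The constants in Theorem IV.1 come from compactness. They become polynomial when the initial cost is below $f(1/2)$. By (6), a suitably scaled center spike has this property exactly when $\rho(h)>1/2$, which is the kurtosis condition of [6]. In this case the channel need not have few nonzero taps.

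*Theorem IV.2:* There is a constant $C_2$ with the following property. Let $A\ge2$, $0<\eta\le1$, and $\tau=(A/\eta)^{C_2}$. Index the channel so that its largest tap is $h_0$, and let $w_0$ be a multiple of $e_0$. Suppose that

$$\|h\|_1\le A,\qquad\|g\|_1\le A,\qquad J(w_0)\le f(1/2)-\frac1A,\qquad\sum_{|i|>L}g_i^2\le\tau^{-4}.$$

Run (1) and (2) with $\lambda=8$, $\mu\le\tau^{-C_2}$, and $|n_k|\le\mu$. Then (17) holds with probability at least $1-1/N$.

*Proof:* Here $C$ and $C'$ depend only on the constellation. The hypotheses give $|\hat h|\ge1/A$ and $|w_0^0|\le CA$. For large $C_2$, Lemma II.1 therefore applies on $[0,2\tau]$ with $\delta=\tau^{-2}$.

By (9), $J\le f(1/2)-1/(2A)$ throughout. Hence $1/C\le P\le C$, both $\|w\|$ and $\|\nabla J\|$ are at most $CA$, and (6) gives $\rho(c)\ge1/2+1/(CA)$. Since $\max_m c_m^2\ge\rho(c)P>P/2$, the position and sign of the largest entry cannot change. By symmetry, take $c_0>0$.

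Let $I=P-c_0^2$ be the residual interference. From (5),

$$Pq_0=c_0\,(c\cdot q)-bc_0\sum_{m\ne0}c_m^2(c_0^2-c_m^2).$$

For $m\ne0$ we have $c_0^2-c_m^2\ge2c_0^2-P\ge1/(CA)$. Consequently

$$\frac{I}{C'A}\le-q_0+C|c\cdot q|.\tag{19}$$

Both terms on the right have small time averages. First, $(w^i)^2/p_i\le(w^i)^2+\nu|w^i|$. The Cauchy–Schwarz inequality and (9) give

$$(c\cdot q)^2=(w\cdot\nabla J)^2\le CA^2\sum_{|i|\le L}p_i(\partial_iJ)^2,\qquad\int_0^\tau(c\cdot q)^2dt\le CA^2.$$

Second, $q_0=\sum_{i\in\mathbb Z}g_i\partial_iJ$. By (8) and the bound on the tail of $g$,

$$\frac d{dt}\sum_{|i|\le L}g_iz^i=-q_0+O(A\delta).$$

The sum on the left is bounded by $CA^2$, because $|z^i|\le8+|w^i|$. Thus $|\int_0^\tau q_0\,dt|\le CA^2$. Averaging (19) shows that at some time in $[0,\tau]$,

$$I+|c\cdot q|\le CA^3\tau^{-1/2}.$$

Finally, $P^2-\sum_m c_m^4\le2PI$ and

$$c\cdot q=\kappa P(P-1)+b\Big(P^2-\sum_m c_m^4\Big).$$

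By (3), $J\le C(I+|c\cdot q|)$. By (9), the cost later increases by at most $2/\tau$. Hence $J\le CA^3\tau^{-1/2}$ on $[\tau,2\tau]$. Equations (4) and (10) give (17) when $C_2$ is large. ∎

With $\mu=\tau^{-C_2}$, the acquisition time is $(A/\eta)^{O(1)}\log N$.

## V. COMPARISON WITH OTHER ALGORITHMS

In this section, $n_k=0$ and the channel is (11) with integer delays. The amplitudes are fixed and nonzero, $K\ge2$, and $\beta$ is fixed. The delays may vary with $N$. Put

$$\sigma=\frac1{2\max\{1,\|a\|_1\}},\qquad\eta_0=\frac\sigma2\min_j|a_j|,\qquad\sigma'=\frac{\eta_0}{\|a\|_1}\le\sigma.$$

Suppose $\mathcal E(w)\le\eta_0$. Then $\|w\|\le2/\beta$, and some tap has magnitude at least $\sigma$. Moreover,

$$|w^i|\ge\sigma\quad\Longrightarrow\quad|w^{i+d}|\ge\sigma'\ \text{ for some }d\in E\setminus\{0\}.\tag{20}$$

To see this, choose $j$ so that $i+d_j$ is not the position of the spike. The sum $c_{i+d_j}=\sum_la_lw^{i+d_j-d_l}$ has magnitude at most $\eta_0$, while its $j$th term has magnitude at least $2\eta_0$.

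### A. Other Priors and Cost Functions

Call two off-center taps $i,j$ *twins* at time $k$ if $x_{n-i}=x_{n-j}$ for $0\le n<k$. An algorithm *treats its taps alike* if, given the symbols, exchanging twins does not change the law of $w_k$.

This includes the FIR algorithms of [1] with any cost, any step sizes, and any prior shared by the off-center taps, provided those taps start independent and identically distributed. In particular, it includes (1) started from (16).

*Theorem V.1:* If an algorithm treats its taps alike and $k\le\log N/(4K\log Q)$, then $\Pr\{\mathcal E(w_k)\le\eta_0\}\to0$ as $N\to\infty$, uniformly in the delays.

*Proof:* First, with probability tending to one, every class of twins has at least $\sqrt N$ members. This is immediate for $k=0$. Otherwise, the inputs to a tap are determined by the symbols on a translate of one set of at most $Kk$ positions. A greedy choice gives at least $(N-1)/(Kk)^2$ off-center taps with disjoint translates. There are at most $Q^{Kk}\le N^{1/4}$ symbol patterns, each of probability at least $N^{-1/4}$. By Chebyshev's inequality and a union bound, every pattern occurs at least $\sqrt N$ times, except with probability $O(N^{-1/2}\log^2N)$.

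Condition on such symbols, and permute the taps uniformly within each class. The law of $w_k$ is unchanged. If $\|w_k\|\le2/\beta$, at most $4/(\beta\sigma')^2$ taps have magnitude at least $\sigma'$. Any two of them land at an offset in $E\setminus\{0\}$ with probability at most $K^2/(\sqrt N-1)$. By (20), success requires such a pair. ∎

Thus no common prior improves the order of the acquisition time in Theorem IV.1.

### B. The Uniform Prior

Ordinary CMA moves the weights along the regressor $X_k=(x_{k-i})_{|i|\le L}$. The next bound uses only this fact. It also covers normalized and decision-directed algorithms, and even trained LMS.

*Theorem V.2:* Let $L\ge2\Delta$, and let $w_0$ be $e_0$ or (16). Suppose that $w_k-w_0\in\operatorname{span}\{X_0,\dots,X_{k-1}\}$. For all large $N$,

$$\Pr\{\mathcal E(w_k)\le\eta_0\}\le Ck/N,$$

where $C$ depends only on $a$ and $\beta$.

*Proof:* For an interval $\mathcal I$ containing $i$, let $l_i(\mathcal I)$ be the largest value of $(v^i)^2/\sum_{j\in\mathcal I}(v^j)^2$ over linear combinations $v$ of the $k$ sequences $(x_{n-j})_j$, $0\le n<k$. Take $0/0=0$. This is the $i$th diagonal entry of an orthogonal projection of rank at most $k$, so $\sum_{i\in\mathcal I}l_i(\mathcal I)\le k$. It does not increase when $\mathcal I$ grows.

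Let $|i|\le L/2$ and $m=\lfloor L/2\rfloor+1$. All $m$ intervals of $m$ points that contain $i$ lie in $[-L,L]$. Averaging over them and using stationarity of the input gives

$$\mathbb E\,l_i([-L,L])\le k/m\le2k/L.\tag{21}$$

Suppose $\mathcal E(w_k)\le\eta_0$, and put $v=w_k-w_0$. Then $\|v\|\le2/\beta+3$. If $|w_k^0|<\sigma$, then $|v^0|\ge1/2$. Otherwise, for large $N$, (20) gives $|v^i|\ge\sigma'/2$ for some $i\in E$. In either case, $l_i([-L,L])$ exceeds a positive constant for some $i\in E$. Since $|E|\le K^2$, the result follows from (21) and Markov's inequality. ∎

## VI. CONCLUSIONS AND FUTURE WORK

Under the conditions of Theorem IV.1, a sparse prior reduces blind acquisition from at least order $N$ updates to order $\log N$. No algorithm that treats its taps alike attains a better order. The corresponding arithmetic falls from order $N^2$ to order $N\log N$. These counts begin after the delay line has filled.

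Several questions remain open. The constants in Theorem IV.1 are not explicit, and the argument does not decide whether exceptional amplitudes must be excluded when the start is randomized. The guarantees concern the acquisition window $[T,2T]$, during which the filter can be frozen, and do not address indefinite adaptation. The unclipped gain, complex constellations, and unbounded noise are not covered.

## APPENDIX

This appendix proves Lemma II.1. Replacing $\delta$ by $\delta/\tau$, assume $\delta\tau\le1$. Put $X=2A\tau/\delta\ge2$. Call a quantity *polynomial* if it is at most $X^C$, with $C$ depending only on the constellation.

**Constants.** By (7), $\|w_0\|_1\le A+1$, so $J(w_0)$ is polynomial. By (3) and (5), there is a polynomial $B$ that bounds $\|w\|$ and $\|\nabla J(w)\|$ whenever $J(w)\le J(w_0)+1$. Set $n_*=1+(B\tau)^2$ and $R=B\sqrt{n_*}+1$.

Write $u_k^i(w)=x_{k-i}\,y(\kappa-y^2)$, where $y=w\cdot X_k$. On $\|w\|_1\le R+1$, these functions have a polynomial bound $U$ and a polynomial Lipschitz constant for the $\ell^1$ norm. Removing the disturbance changes them by at most a polynomial times $\mu$.

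Let $t_*=X^{-C_3}$, where $C_3$ is large, and then take $C_0$ much larger than $C_3$. Divide the updates into blocks of length $m=\lceil t_*/(\mu\nu)\rceil$. Each block lasts between $t_*$ and $2t_*$ in the time $t=\mu\nu k$, and polynomially many blocks cover $[0,\tau]$.

**Empirical moments.** McDiarmid's inequality [15] states that if changing the $j$th of several independent variables changes a function by at most $b_j$, then the function deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/\sum_j b_j^2)$.

Consider the sum, over one block, of a product of two or four specified entries of the noise-free regressor. As a function of the symbols, it has $b_j\le CA^4$ and $\sum_j b_j\le CA^4m$. Its block average is therefore within $t_*$ of its mean, except with probability

$$2\exp\big(-mt_*^2/(CA^8)\big).$$

There are at most $2N^4$ products in each block, and $m\ge t_*\mu^{-2}\log N$. For large $C_0$, all these estimates hold together with probability at least $1-1/N$.

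On this event, the block average of $u_k^i(w)$ differs from $-\partial_iJ(w)$ by at most a polynomial times $t_*+\mu$. The polynomial does not depend on $C_3$ or $C_0$. The bound holds simultaneously for all $i$ and all $\|w\|_1\le R+1$, so it applies to weights that depend on the data.

**One update.** The gain $D$ is 1-Lipschitz. Over a step of size $\mu D(w)u$, it changes by at most the fraction $\mu|u|$. Therefore, when $\|w_k\|_1\le R+1$ and $\mu U\le1/2$,

$$|z_{k+1}^i-z_k^i-\mu\nu\,u_k^i(w_k)|\le2\nu\mu^2U^2.\tag{A.1}$$

**Induction over blocks.** Let $z(t)$ interpolate the values of $z_k$ at the ends of the blocks. Suppose that, up to the start of a block, (9) holds and (8) holds with $\delta/(n_*+1)$ in place of $\delta$. Then $J\le J(w_0)+1$ so far, and for $i\ne0$,

$$|z^i(t)|\le2+\int_0^t|\partial_iJ|\,ds.$$

By Minkowski's inequality, at most $n_*$ taps have $|z^i|>3$ at the start of the block. With (7), this gives $\|w\|_1\le R$ there.

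Consider the box of sup-norm radius one about this value of $z$. In the box, all but $n_*$ taps are quiet, so

$$\sum_ip_i\le n_*+1,\qquad\|\gamma(z)-\gamma(z')\|_1\le(n_*+1)\|z-z'\|_\infty.\tag{A.2}$$

Take $t_*$ so small that $8U(n_*+1)t_*\le\delta$. By (A.1) and (A.2), induction over the updates in the block shows that $z_k$ moves by at most $4Ut_*$ in sup norm and $w_k$ by at most $4U(n_*+1)t_*$ in $\ell^1$. The iterates thus stay in the box and satisfy $\|w_k\|_1\le R+1$. The same bounds hold for the interpolated path. This gives (10), and $\nu\|w\|_1\le\mu(R+1)\le1$.

By (A.1), the slope $\dot z^i$ is within $2\mu U^2$ of the block average of $u_k^i(w_k)$. Replace $w_k$ by $w(t)$ and use the moment estimate. The resulting difference between $\dot z^i$ and $-\partial_iJ(w(t))$ is at most a fixed polynomial times $t_*+\mu$. For large $C_3$, it is at most $\delta/(n_*+1)$, which is the strengthened form of (8).

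Finally, put $\zeta^i=\dot z^i+\partial_iJ$. Since $\dot w^i=p_i\dot z^i$,

$$\frac d{dt}J=\sum_ip_i\,\partial_iJ\,(\zeta^i-\partial_iJ)\le-\frac12\sum_ip_i(\partial_iJ)^2+\frac12\sum_ip_i(\zeta^i)^2.$$

By (A.2), the last term is at most $\delta$. This proves (9) on the block and completes the induction. ∎
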